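# EXTREME REGRESSION QUANTILES WITH MANY REGRESSORS: A UNIVERSAL GAUSSIAN LIMIT

Claude

*Autonomous unpublished manuscript*

Ver: January 2027

**Abstract**

Let $y_t=w_t'\theta+x_t'\beta+u_t$, $u_t>0$, $t\le T$, where $w_t$ has fixed dimension, $x_t\in\mathbb R^p$, and the distribution function $F$ of $u_t$ varies regularly at zero with index $\alpha>0$. For fixed $p$, the extreme regression quantile has a non-normal limit that depends on the whole law of the regressors. We show that the estimate of $\beta$ becomes Gaussian whenever $p\to\infty$ and $p/T\to0$. The assumption on $x_t$ is that it is independent of $(w_t,u_t)$ and is a linear image of independent sub-Gaussian components. The whitened estimation error can then be coupled, with vanishing relative Euclidean error, to a spherical normal vector of length about $s_*F^{-1}(p/T)$. The constant $s_*$ does not depend on the law of $x_t$. The same holds for all $\tau$-th regression quantiles with $\tau T/p$ converging to a finite limit.

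We then construct standard errors that need no bandwidth and no knowledge of $\alpha$. The resulting $t$-statistics are asymptotically standard normal for all but $o(p)$ coefficients if the covariance of $x_t$ is well conditioned. They are so for every contrast if the components are identically distributed and symmetric. For gamma errors with $\alpha<2$, no estimator has a better rate.

# 1 Introduction

*Conditional minima with many covariates*

The regression quantile of Koenker and Bassett (1978) at index $\tau=0$ is the hyperplane below the data with the largest average height. It estimates frontiers, reservation wages and other boundaries of conditional support. Its limit law was obtained for linear models by Smith (1994), Portnoy and Jurečková (1999) and Knight (2001). Chernozhukov (1998), our starting point, obtained it for local polynomial estimates of a boundary and its derivatives.

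That law is hard to use. Its density is an integral over all configurations of the observations touched by the fit, and it involves both the tail index and the full distribution of the regressors. Chernozhukov (2005) showed that non-normal limits persist while $\tau T$ stays bounded and that normality returns when $\tau T\to\infty$. Chernozhukov and Fernández-Val (2011) developed inference by subsampling and simulation. They proposed $\tau T/p$ as the effective order of a regression quantile, and advised conventional normal inference only when this ratio is at least about 15 to 30 (see also Chernozhukov, Fernández-Val and Kaji (2017)).

All of these theorems fix $p$. Yet a large $p$ makes $\tau T/p$ small and the limit integral unmanageable. We ask what happens to the extreme regression quantile when $p$ grows.

*Formulation and results*

The model is

$$y_t=w_t'\theta+x_t'\beta+R_t+u_t,\qquad u_t>0,\quad t=1,\dots,T. \tag{1.1}$$

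The vector $w_t\in\mathbb R^q$ contains the intercept and a fixed number of covariates that may affect the thickness of the error tail. The vector $x_t\in\mathbb R^p$ is a linear image of independent sub-Gaussian components and is independent of $(w_t,u_t)$. The term $R_t$ is a small approximation error. Suppose that $p\to\infty$, $p/T\to0$ and $\tau T/p\to k\in[0,\infty)$.

1. The error $\hat\beta-\beta$ is close in Euclidean norm to a Gaussian vector. The law of $x_t$ enters only through its covariance (Theorem 1). For $k=0$ and homogeneous errors, the constants come from one scalar equation.
2. The unknown scale can be estimated from four further fits. Normal confidence intervals are then valid on average over the coefficients if the covariance is well conditioned. They are valid individually if $R_t=0$ and the components are identically distributed and symmetric (Theorem 2).
3. For gamma errors with $\alpha<2$, the Euclidean rate is minimax (Theorem 3).
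4. The limit law of the local linear gradient estimate in Chernozhukov (1998) becomes normal as the dimension grows (Corollary 1).

To our knowledge, no limit law was available for extreme regression quantiles in growing dimension. He and Shao (2000) and Belloni et al. (2019) let $p$ grow but keep $\tau$ away from zero, and they linearize the estimator. Here only about $p$ observations are informative about $p$ parameters, so that approach does not apply. Yi and Neykov (2024) bound the error of the related Chebyshev estimator under uniform noise. Bakhshi, Ostrowski and Tikhomirov (2024) and Stojnic (2024) study the value of random linear programs with non-random right-hand sides.

The closest work in method concerns M-estimation with a fixed loss and $p$ proportional to $T$. For Gaussian designs, see El Karoui et al. (2013), Donoho and Montanari (2016), Thrampoulidis, Abbasi and Hassibi (2018), and, for quantile regression, Bai et al. (2021). The extensions to other designs by El Karoui (2018), Montanari and Saeed (2022) and Han and Shen (2023) use smoothness, penalties or constraints to keep the solution spread over its coordinates. A linear program offers none of these, and our regime also has far more constraints than variables.

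Several ideas are borrowed. We use the inequality of Gordon (1985) as Stojnic (2013) and Thrampoulidis et al. do. We locate the estimator by optimizing over sets that it should avoid, as in Miolane and Montanari (2021). The Lindeberg argument for max-min problems follows Chatterjee (2006) and Han and Shen, and treating large coordinates separately goes back to Oymak and Tropp (2018). Our part is to handle possible large coordinates in both the primal and the dual program, with no prior bound on either, and to control all $T$ constraints through the tail of $F$.

Section 2 defines the estimators, and Sections 3 to 6 state the results. The proofs are in the appendix.

# 2 Construction of the Estimator and Its Standard Errors

For $\tau>0$, the regression quantile $(\hat\theta,\hat\beta)$ maximizes

$$\sum_t(w_t'\vartheta+x_t'b)-\frac1\tau\sum_t(w_t'\vartheta+x_t'b-y_t)_+ \tag{2.1}$$

over $(\vartheta,b)$. For $\tau=0$, it maximizes the first sum subject to $w_t'\vartheta+x_t'b\le y_t$ for all $t$. If the solution is not unique, we take the barycentre of the solution set. If that set is empty or unbounded, the estimator is arbitrary.

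Let $\hat\Sigma$ be the sample covariance matrix of $x_t$. Standard errors are constructed as follows.

1. For $i=2,4$, take two disjoint subsamples of size $\lfloor T/i\rfloor$. Compute on them the estimates $\hat\beta^{(i,1)},\hat\beta^{(i,2)}$ with index $i\tau$.
2. Set $\hat\rho_i=|\hat\Sigma^{1/2}(\hat\beta^{(i,1)}-\hat\beta^{(i,2)})|/\sqrt2$ and $\hat\rho=\hat\rho_2^{\,2}/\hat\rho_4$, where $|\cdot|$ is the Euclidean norm.
3. For a nonzero $c\in\mathbb R^p$, set

$$t(c)=\frac{\sqrt p\;c'(\hat\beta-\beta)}{\hat\rho\,(c'\hat\Sigma^{-1}c)^{1/2}}. \tag{2.2}$$

Comparing subsample sizes to learn an unknown rate is an idea of Bertail, Politis and Romano (1999). Here one pair of subsamples of each size suffices, because the norm averages over $p$ coordinates.

# 3 Asymptotic Properties: The Gaussian Limit

## 3.1 Assumptions and Preliminaries

For each $T$, the vectors $(w_t,x_t,R_t,u_t)$ are i.i.d.

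**Assumption 1** *$x_t=Az_t$, where $A$ is an invertible $p\times p$ matrix and $z_t$ is independent of $(w_t,u_t)$. The components $z_{tj}$ are independent, with mean $0$, variance $1$, and $E\exp(z_{tj}^2/K^2)\le2$ for a fixed $K$.*

**Assumption 2** *The law of $(w_t,u_t)$ does not depend on $T$. The vector $w_t$ is bounded, its first entry is $1$, and $Ew_tw_t'$ is nonsingular. The distribution function $F$ of $u_t$ is positive on $(0,\infty)$ and regularly varying at $0$ with index $\alpha>0$. Uniformly in $w$,*
$$P(u_t\le v\mid w_t=w)/F(v)\to C(w)\quad\text{as } v\searrow0,$$
*where $C$ is bounded and bounded away from zero.*

**Assumption 3** *$p\to\infty$, $p/T\to0$ and $\tau T/p\to k\in[0,\infty)$. With $\sigma_T\equiv F^{-1}(p/T)$, we have $\max_t|R_t|=o_p(\sigma_T)$.*

REMARKS:

(1) The components of $z_t$ may be discrete, skewed, and differently distributed. The covariance $\Sigma=AA'$ is unknown. A nonzero mean of $x_t$ can be absorbed in the intercept.

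(2) Assumption 2 is a case of Model 1 in Chernozhukov (1998). The errors need no density.

(3) $R_t$ may depend on $(w_t,x_t,u_t)$ in any way.

## 3.2 The Limit Constants

Let $\mu=Ew_t$ and $\Lambda=1/k\in(0,\infty]$. Define

$$\nu(dw,de)=C(w)P(w_t\in dw)\,\alpha e^{\alpha-1}de,\qquad e>0.$$

Let $\Pi$ be the product of $\nu$ and the law of a standard normal variable $G$. Write $\langle f,g\rangle=\int fg\,d\Pi$ and $\|f\|^2=\langle f,f\rangle$.

**Lemma 1** *Under Assumption 2, there are $a_*\in\mathbb R^q$, $s_*>0$ and $\gamma>0$ such that*
$$\lambda_*(w,e,G)=\min\{\Lambda,\ (w'a_*+s_*G-e)_+/\gamma\}$$
*satisfies*
$$\langle\lambda_*,w\rangle=\mu,\qquad \langle\lambda_*,G\rangle=\|\lambda_*\|=s_*/\gamma. \tag{3.1}$$
*If $k=0$ and $w_t\equiv1$, then $(a_*,s_*)=(a_\alpha,s_\alpha)$, defined as follows. Let $m_j(t)=E(t+G)_+^j$, and let $t_\alpha$ be the unique root of*
$$2m_{\alpha+2}(t)=(\alpha+1)(\alpha+2)\,m_\alpha(t). \tag{3.2}$$
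*Then $s_\alpha=m_\alpha(t_\alpha)^{-1/\alpha}$ and $a_\alpha=t_\alpha s_\alpha$.*

The next theorem is proved for any solution of (3.1), so the pair $(a_*,s_*)$ is unique.

## 3.3 Approximation by a Gaussian Vector

**Theorem 1** UNIVERSAL GAUSSIAN LIMIT. *Under Assumptions 1–3, the solution set is nonempty and compact w.p. $\to1$, and*
$$(\hat\theta-\theta)/\sigma_T\to a_*\quad\text{in probability}.$$
*On an extension of the probability space there are vectors $H_T\sim N(0,I_p)$ such that*
$$A'(\hat\beta-\beta)=\frac{s_*\sigma_T}{\sqrt p}\,(H_T+\mathcal E_T),\qquad \frac{|\mathcal E_T|}{\sqrt p}\to0\quad\text{in probability}. \tag{3.3}$$
*In particular, $|\Sigma^{1/2}(\hat\beta-\beta)|/\sigma_T\to s_*$ in probability.*

REMARKS:

(1) For $\alpha=1$, equation (3.2) gives $t_1\approx0.639$, $a_1\approx0.80$ and $s_1\approx1.25$. With standard exponential errors and $\tau=0$, the intercept is therefore too high by about $0.80\,p/T$, and the whitened slope error has length about $1.25\,p/T$.

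(2) The scale is that of the $p$-th smallest error. The constants are the same for all indices with $\tau T=o(p)$, including those with $\tau T\to\infty$.

(3) For Gaussian regressors and $R_t=0$, rotation invariance makes the direction of the whitened error uniform, and only its length is in question. For other designs the theorem determines both.

(4) If the slope entries of $a_*$ vanish, the first equation in (3.1) gives $E[C(w_t)w_t]=Ew_t$. So whenever $w_t$ is correlated with the tail thickness $C(w_t)$, some slope in $\hat\theta$ has a bias of order $\sigma_T$.

(5) Some restriction on the design is needed. If the regressors are indicators of disjoint cells, the fitted values at $\tau=0$ are cell minima, however many cells there are.

# 4 Inference without the Tail Index

Let $t_j$ be the statistic (2.2) for the $j$-th coefficient of $\beta$.

**Theorem 2** *Under Assumptions 1–3, $\hat\rho/(s_*\sigma_T)\to1$ and $\ln2/\ln(\hat\rho_4/\hat\rho_2)\to\alpha$ in probability. Moreover:*

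*(a) Suppose that the condition number of $\Sigma$ is bounded. Then $p^{-1}\sum_j1(t_j\le v)\to P(G\le v)$ in probability for each $v$, and*
$$p^{-1}\sum_j\sup_v|P(t_j\le v)-P(G\le v)|\to0.$$

*(b) Suppose that $R_t=0$ and that the $z_{tj}$ are identically distributed. Let $c=c_T$ be non-random and nonzero, and let $\tilde c=A^{-1}c/|A^{-1}c|$. Then $t(c)\Rightarrow N(0,1)$ if either $z_{tj}$ is symmetric or $\sum_j\tilde c_j$ is bounded.*

REMARKS:

(1) When $A$ is diagonal, the last condition in (b) holds for every single coefficient.

(2) The statistic is computed in the same way for all $\alpha$, $C$ and $k$.

# 5 On the Rate of Convergence

If $F(v)\sim\text{const}\cdot v^\alpha$ and $A=I$, the standard error of a slope has order
$$p^{1/\alpha-1/2}\,T^{-1/\alpha}.$$
For $\alpha>2$, additional regressors thus make each slope *more* accurate, even when their true coefficients are zero. For $\alpha<2$ they are costly, although they are independent of one another. The next result shows that this cost cannot be avoided.

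**Theorem 3** *Let Assumption 1 hold with $A=I$, $p\to\infty$ and $p/T\to0$. Let $w_t\equiv1$, $R_t=0$, $\theta=0$, and let $u_t$ have the Gamma$(\alpha,1)$ law with $\alpha<2$. There is $c>0$ such that, for large $T$,*
$$\inf_{\tilde\beta}\sup_\beta P_\beta\big(|\tilde\beta-\beta|>c\,\sigma_T\big)\ge1/2,$$
*where the infimum is over all estimators.*

# 6 The Local Linear Estimator in High Dimension

Fix $d$. Consider the linear model with an intercept, $n$ regressor vectors uniform on $[-1/2,1/2]^d$, and independent errors with $F(v)=v^\alpha$ on $[0,1]$. At $\tau=0$, the estimation error multiplied by $n^{1/\alpha}$ converges in law to a vector $W_d=(W_{d,0},W_{d,1})\in\mathbb R\times\mathbb R^d$ (Smith (1994), Knight (2001)).

Up to sign and scale, this is the law in Theorem 8 of Chernozhukov (1998) for the undersmoothed local linear estimate of a boundary $g$ with bandwidth $h$. It is the limit of
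$$(\kappa_xTh^d)^{1/\alpha}\big(\hat g(x)-g(x),\ h(\widehat{\nabla g}(x)-\nabla g(x))\big),$$
where $\kappa_x$ is the product of the design density and the tail constant at $x$.

**Corollary 1** *As $d\to\infty$, for any unit vectors $c_d\in\mathbb R^d$,*
$$d^{-1/\alpha}W_{d,0}\to a_\alpha\ \text{ in probability},\qquad d^{1/2-1/\alpha}\,c_d'W_{d,1}\Rightarrow N(0,12s_\alpha^2).$$

# 7 Conclusion

Under Assumptions 1–3, the extreme value law of the estimate $\hat\beta$ gives way to a Gaussian law whose scale is easy to estimate. The results give no rate for this approximation. Normality of each individual coefficient is proved only for identically distributed components, and the tail may depend on only finitely many regressors. Local polynomials of higher degree are not covered.

# APPENDIX A: Proofs of Theorems and Lemmas

NOTATION. $M,M_1,\dots$ and $c,c_1,\dots$ are positive constants that do not depend on $T$. The value of $M$ may change from line to line. $Z$ is the $T\times p$ matrix with rows $z_t'$, and $e_t=u_t/\sigma_T$. We put $\ell=\|\lambda_*\|$ and $v_*=\langle\lambda_*,e\rangle$.

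We use the following fact (Vershynin (2018), Theorem 4.6.1). Let an $n_1\times n_2$ matrix have independent entries that satisfy the moment conditions of Assumption 1. With probability at least $1-2\exp(-r^2)$, it maps every unit vector to a vector whose length is within $M(\sqrt{n_2}+r)$ of $\sqrt{n_1}$.

PROOF OF LEMMA 1. Let $\mathcal K=\{\lambda\in L^2(\Pi):0\le\lambda\le\Lambda,\ \langle\lambda,e\rangle<\infty\}$. For every $c>0$, the function $\psi_c=(1+|G|-ce)_+$ is in $L^2(\Pi)$, and
$$\langle\lambda,(1+|G|)1(e>L)\rangle\le c\langle\lambda,e\rangle+\|\lambda\|\,\|\psi_c1(e>L)\|.$$
Hence $\langle\lambda,w\rangle$ and $\langle\lambda,G\rangle$ are finite on $\mathcal K$. They are weakly continuous on subsets where $\|\lambda\|+\langle\lambda,e\rangle$ is bounded. Consider the convex program
$$\min\{\langle\lambda,e\rangle:\ \lambda\in\mathcal K,\ \langle\lambda,w\rangle=\mu,\ \|\lambda\|-\langle\lambda,G\rangle\le0\}.$$

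For small $\vartheta\in\mathbb R^q$ and large $L$, the function
$$\lambda=2\cdot1(G>0,\,e\le L)\,(1+w'\vartheta)/(L^\alpha C(w))$$
belongs to $\mathcal K$. It has $\langle\lambda,w\rangle=\mu+E[w_tw_t']\vartheta$, $\langle\lambda,G\rangle=\sqrt{2/\pi}\,(1+\mu'\vartheta)$ and $\|\lambda\|=O(L^{-\alpha/2})$. So the program stays feasible under small changes of both right-hand sides.

Choose $B$ with $\|(G-e-B)_+\|\le1/2$. A feasible $\lambda$ has $\langle\lambda,1\rangle=1$, and therefore
$$\|\lambda\|\le\langle\lambda,G\rangle\le\langle\lambda,e\rangle+B+\|\lambda\|/2.$$
Minimizing sequences are thus bounded. By weak compactness and lower semicontinuity, a minimizer $\lambda_*\ne0$ exists.

The value is a finite convex function of the right-hand sides near $(\mu,0)$, so it has a subgradient there. This gives multipliers $a_*$ and $s_*\ge0$ such that $\lambda_*$ minimizes
$$\langle\lambda,e-w'a_*-s_*G\rangle+s_*\|\lambda\|$$
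over $\mathcal K$, and $s_*(\|\lambda_*\|-\langle\lambda_*,G\rangle)=0$.

If $s_*=0$, then $\lambda_*$ is determined a.e. by the sign of $e-w'a_*$. This gives $\langle\lambda_*,G\rangle=0$, contrary to feasibility. So $s_*>0$. With $\gamma=s_*/\|\lambda_*\|$, the first-order condition says that $\lambda_*$ minimizes $\langle\lambda,e-w'a_*-s_*G+\gamma\lambda_*\rangle$ over $\mathcal K$. This yields the stated form of $\lambda_*$, and (3.1) follows.

Now let $k=0$ and $w_t\equiv1$. Gaussian integration by parts gives $\langle\lambda_*,G\rangle=(s_*/\gamma)\Pi(\lambda_*>0)$. So (3.1) implies $\Pi(\lambda_*>0)=1$ and $\|(a_*+s_*G-e)_+\|=s_*$. With $t=a_*/s_*$, integration over $e$ turns these into
$$s_*^\alpha m_\alpha(t)=1,\qquad 2s_*^\alpha m_{\alpha+2}(t)=(\alpha+1)(\alpha+2).$$
The ratio $m_{\alpha+2}(t)/m_\alpha(t)$ is the mean of $v^2$ under the density proportional to $v^\alpha\exp(tv-v^2/2)$ on $v>0$. It increases strictly in $t$, so the root is unique. ■

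**Lemma 2** THE TAIL MEASURE. *Let $\nu_T=p^{-1}\sum_t\delta_{(w_t,e_t)}$. The finite measures $(1+e)^{-\alpha-3}\nu_T$ converge weakly, in probability, to $(1+e)^{-\alpha-3}\nu$.*

PROOF. Regular variation gives $F(\sigma_T)\sim p/T$. For a Borel set $B$ and $L>0$, the variable $\nu_T(B\times[0,L])$ therefore has mean tending to $\nu(B\times[0,L])$ and variance $O(1/p)$. Potter's bound gives $E\nu_T(e\le L)\le ML^{\alpha+1}$ for $L\ge1$. Thus $E\int(1+e)^{-\alpha-2}d\nu_T$ is bounded, which controls the tails. ■

By passing to subsequences, we may assume that this convergence is almost sure. **In Lemmas 4–6 we condition on $\{(w_t,e_t)\}$ and treat it as a fixed array with this property.** Their conclusions then also hold unconditionally, by dominated convergence. Note that for all $c,L>0$,
$$\sum_t\exp(-ce_t)=O(p),\qquad \operatorname{card}\{t:e_t\le L\}=O(p). \tag{A.1}$$

**Lemma 3** COMPARISON ON BOXES. *Fix $B\ge1$ and $\epsilon>0$. Let $\Xi$ be an $n_1\times n_2$ matrix, $n_1,n_2\le Bp$, with independent entries that satisfy the moment conditions of Assumption 1. Let $\mathcal X\subset[-B,B]^{n_1}$ and $\mathcal Y\subset[-B,B]^{n_2}$ be nonempty, and let $f,g$ be bounded functions. For independent standard normal vectors $\xi_1,\xi_2$, define*
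$$\Phi(\Xi)=\sup_{x\in\mathcal X}\inf_{y\in\mathcal Y}\{p^{-3/2}x'\Xi y+f(x)+g(y)\},$$
$$\phi=\sup_{x\in\mathcal X}\inf_{y\in\mathcal Y}\{p^{-3/2}(|y|\,\xi_1'x+|x|\,\xi_2'y)+f(x)+g(y)\}.$$
*If $P(\phi\le v)\ge1/2$, then $P(\Phi(\Xi)>v+\epsilon)\le\exp(-cp)$ for $p\ge p_0$. Here $c$ and $p_0$ depend only on $(B,K,\epsilon)$. Likewise, with $\inf\sup$ in place of $\sup\inf$, $P(\phi\ge v)\ge1/2$ implies $P(\Phi(\Xi)<v-\epsilon)\le\exp(-cp)$.*

PROOF. Let $\Gamma$ be a standard Gaussian matrix and $\xi_0$ an independent standard normal variable. Gordon's inequality states that the $\sup\inf$ formed with $x'\Gamma y+|x||y|\xi_0$ in place of $x'\Xi y$ is stochastically smaller than $\phi$. Since $|x||y|\le B^3p$, we get $E\Phi(\Gamma)\le E\phi+Mp^{-1/2}$. Also, $\phi$ is $Mp^{-1/2}$-Lipschitz in $(\xi_1,\xi_2)$, so Gaussian concentration gives $E\phi\le v+Mp^{-1/2}$.

Next round $x$ and $y$, in the bilinear term only, to a coordinate grid of mesh $\eta$. This changes $\Phi$ by at most $M\eta\|\Xi\|_{op}/\sqrt p$, whose mean is at most $M\eta$. Take the supremum of $f$ and the infimum of $g$ over each grid cell. The rounded problem is then $\max_i\min_jU_{ij}$, with at most $\exp(M_\eta p)$ values of each index. Replace it by
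$$\frac1{Np}\ln\sum_i\Big(\sum_j\exp(-NpU_{ij})\Big)^{-1},$$
at a cost of at most $2M_\eta/N$.

Each $U_{ij}$ is affine in a given entry of $\Xi$, with slope at most $Mp^{-3/2}$ in absolute value. So the third derivative of the last display in that entry is bounded by $M(Np)^2p^{-9/2}$. Replace the entries of $\Xi$ by those of $\Gamma$ one at a time. The first two moments agree, so Taylor's formula gives
$$|E\Phi(\Xi)-E\Phi(\Gamma)|\le M\eta+4M_\eta/N+MN^2p^{-1/2}.$$
Choosing $\eta$, then $N$, then $p_0$, we obtain $E\Phi(\Xi)\le v+\epsilon/2$.

Finally, $\Phi$ is $B^2p^{-3/2}$-Lipschitz in each of at most $B^2p^2$ independent sub-Gaussian entries. Its martingale differences are conditionally sub-Gaussian, with variance parameters summing to at most $M/p$. Hence $P(\Phi-E\Phi>\epsilon/2)\le\exp(-cp)$. The last claim follows by changing signs. ■

For a fixed $M_1$, let
$$\mathcal S(\eta)=\Big\{S\subset\{1,\dots,T\}:\ \operatorname{card}S\le\eta p,\ \sum_{t\in S}e_t\le M_1p\Big\}.$$

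**Lemma 4** NORM BOUNDS. *(a) For every $c>0$ there is $M_c$ such that, w.p. $\to1$,*
$$|Z'\lambda|\le c\sum_t|\lambda_t|e_t+M_c\sqrt p\,|\lambda|\quad\text{for all }\lambda\in\mathbb R^T.$$

*(b) $\limsup_Tp^{-1}\ln\operatorname{card}\mathcal S(\eta)\to0$ as $\eta\to0$.*

*(c) There is $\eta_0>0$ such that, w.p. $\to1$, $\sqrt p\,|\lambda|/2\le|Z'\lambda|\le2\sqrt p\,|\lambda|$ for all $\lambda$ supported on a set in $\mathcal S(\eta_0)$.*

PROOF. (a) Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^p$ points. Then
$$|Z'\lambda|\le2\max_{b\in\mathcal N}\lambda'Zb\le c\sum_t|\lambda_t|e_t+2|\lambda|\max_{b\in\mathcal N}\Big(\sum_t(|z_t'b|-ce_t/2)_+^2\Big)^{1/2}.$$
The variables $z_t'b$ are independent and uniformly sub-Gaussian. For a small $c_1$,
$$E\exp\{c_1(|z_t'b|-ce_t/2)_+^2\}\le1+M\exp(-ce_t/2).$$
By (A.1), the product over $t$ is $\exp(O(p))$. Markov's inequality and a union bound over $\mathcal N$ give the claim.

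(b) For any $c,N>0$,
$$\operatorname{card}\mathcal S(\eta)\le\exp(N\eta p+cM_1p)\prod_t\big(1+\exp(-N-ce_t)\big).$$
Use (A.1), and take $c$ small, then $N$ large, then $\eta$ small.

(c) For a single $S$ and small $\eta_0$, the quoted matrix bound gives a failure probability of at most $2\exp(-cp)$, with $c$ independent of $\eta_0$. Now apply (b). ■

Let $\Lambda_T=p/(\tau T)\in(0,\infty]$, so that $\Lambda_T\to\Lambda$. With the convention $\infty\cdot0=0$, define
$$V(a,b)=\mu'a-\frac{\Lambda_T}p\sum_t(w_t'a+z_t'b-e_t)_+=\inf_{0\le\lambda_t\le\Lambda_T}\mathcal L(a,b,\lambda),$$
$$\mathcal L(a,b,\lambda)=\mu'a+p^{-1}\sum_t\lambda_t(e_t-w_t'a-z_t'b),\qquad\lambda\in\mathbb R^T.$$

**Lemma 5** THE OPTIMAL VALUE. *For $\varrho\ge1+|a_*|+s_*$, we have $\sup_{|a|,|b|\le\varrho}V(a,b)\ge v_*-o_p(1)$.*

PROOF. By the minimax theorem, the supremum equals the infimum over $0\le\lambda_t\le\Lambda_T$ of
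$$U(\lambda)=\sup_{|a|,|b|\le\varrho}\mathcal L(a,b,\lambda)=p^{-1}\sum_t\lambda_te_t+\varrho\Big|\mu-p^{-1}\sum_t\lambda_tw_t\Big|+\varrho p^{-1}|Z'\lambda|.$$
It suffices to consider $\lambda$ with $U(\lambda)\le v_*$. For these, with $M_1=2v_*+1$,
$$\sum_t\lambda_t(1+e_t)\le M_1p,\qquad|Z'\lambda|\le M_1p. \tag{A.2}$$
We work on the events of Lemma 4 and write $\lambda_S$ for the restriction of $\lambda$ to $S$.

*1. A Euclidean bound.* Let $B_0=\max(1,M_1/\eta_0)$ and $S=\{t:\lambda_t>B_0\}$. Then $S\in\mathcal S(\eta_0)$ and $|\lambda_{S^c}|^2\le B_0M_1p$. Lemma 4(a) gives $|Z'\lambda_{S^c}|\le Mp$, and hence $|Z'\lambda_S|\le Mp$. By Lemma 4(c), $|\lambda|^2\le M_2p$ for a constant $M_2$.

*2. Decomposition.* Fix a small $\epsilon>0$. Below, $M$ does not depend on $\epsilon$. By Lemma 4(a) and (A.2), there is $\delta>0$ such that any restriction $\lambda^r$ of $\lambda$ with $|\lambda^r|\le2\delta\sqrt p$ has $|Z'\lambda^r|\le2\epsilon p$.

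Let $N=\lceil M_2/\delta^2\rceil$. We shall choose constants $1\le B_1<\dots<B_{N+1}$, with $B_1$ so large that $M_1/B_1\le\min(\delta^2,\eta_0)$ and $(M_1+M_2)/B_1\le\epsilon$. Let
$$Q_j=\{t:\lambda_t\le B_j,\ e_t\le B_j\}.$$
For some $j\le N$, the restriction of $\lambda$ to $Q_{j+1}\setminus Q_j$ has norm at most $\delta\sqrt p$. For this $j$, redefine $S=\{t\notin Q_{j+1}:\lambda_t>1\}$. By (A.2), $S\in\mathcal S(M_1/B_{j+1})$. The other indices outside $Q_{j+1}$ have $\lambda_t\le1$ and $e_t>B_{j+1}$, so they contribute at most $\delta^2p$ to $|\lambda|^2$. Thus
$$\lambda=\lambda_{Q_j}+\lambda_S+\lambda^r,\qquad|\lambda^r|\le2\delta\sqrt p,\qquad\sum_{t\notin Q_j}\lambda_t\le\frac{(M_1+M_2)p}{B_1}\le\epsilon p.$$

Approximate $\lambda_S$ by a point $\lambda^0$ of an $\epsilon\sqrt p$-net of the ball of radius $\sqrt{M_2p}$ in $\mathbb R^S$. Taking $a=a_*$ in the definition of $U$, we obtain $U(\lambda)\ge X(j,S,\lambda^0)-M\epsilon$, where
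$$X(j,S,\lambda^0)=\inf_{\lambda\in\mathcal X}\sup_{b\in\mathcal Y}\{\mathcal L(a_*,b,\lambda)-p^{-1}b'Z'\lambda^0\}.$$
Here $\mathcal Y=\{b:|b|\le\varrho,\ \sqrt p\max_i|b_i|\le B_j\}$. The set $\mathcal X$ consists of the vectors supported on $\{t\notin S:e_t\le B_j\}$ with $0\le\lambda_t\le B_j\wedge\Lambda_T$ and $|\lambda|^2\le M_2p$.

*3. The Gaussian problem.* Fix $(j,S,\lambda^0)$ and condition on the rows of $Z$ in $S$. By Lemma 4(c), we need only consider values of these rows with $|Z'\lambda^0|\le2\sqrt{M_2}\,p$. Apply Lemma 3 to the remaining rows, with $x=\lambda$ and $y=\sqrt p\,b$. For independent standard normal $(G_t)$ and $H$, the comparison variable is
$$\phi=\inf_{\mathcal X}\sup_{\mathcal Y}\Big\{\mu'a_*+p^{-1}\sum_t\lambda_t(e_t-w_t'a_*-|b|G_t)+p^{-1}|\lambda|H'b-p^{-1}b'Z'\lambda^0\Big\}.$$

Let $\tilde H$ be $H$ with its entries clipped symmetrically at a large level depending on $\epsilon$, and take $b=s_*\tilde H/|\tilde H|$. For $B_1$ large, w.p. $\to1$ we have $b\in\mathcal Y$ and $H'b\ge(s_*-\epsilon)\sqrt p$. Since $Ebb'=s_*^2I/p$, the last term of $\phi$ is $O_p(p^{-1/2})$.

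Let $\lambda_{*t}=\lambda_*(w_t,e_t,G_t)$ for all $t\le T$. Lemma 2 and Chebyshev's inequality give $p^{-1}\sum_t\lambda_{*t}^2\to\ell^2$ in probability. Since $\gamma\ell=s_*$, the Cauchy–Schwarz inequality gives, uniformly on $\mathcal X$,
$$s_*|\lambda|/\sqrt p\ge\gamma p^{-1}\sum_t\lambda_t\lambda_{*t}-o_p(1).$$
Put $\psi=e-w'a_*-s_*G+\gamma\lambda_*$ and $\psi_t=\psi(w_t,e_t,G_t)$. Then
$$\phi\ge\mu'a_*+\inf_{\mathcal X}p^{-1}\sum_t\lambda_t\psi_t-M\epsilon-o_p(1).$$

If $\Lambda=\infty$, then $\psi\ge0$ and $\lambda_*\psi=0$, so the infimum is at least $0=\langle\lambda_*,\psi\rangle$. If $\Lambda<\infty$, it is at least $-\Lambda_Tp^{-1}\sum_t(-\psi_t)_+$. This converges in probability to $-\Lambda\langle(-\psi)_+,1\rangle=\langle\lambda_*,\psi\rangle$. By (3.1), $\langle\lambda_*,\psi\rangle=v_*-\mu'a_*$.

Therefore $\phi\ge v_*-M\epsilon$ w.p. $\to1$, uniformly in $S$, $\lambda^0$ and the conditioning values. By Lemma 3, the conditional probability of $X(j,S,\lambda^0)<v_*-M\epsilon$ is at most $\exp(-c_jp)$. The constant $c_j$ depends on $B_j$ but not on $B_{j+1}$.

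*4. Union bound.* Each net has at most $(1+2\sqrt{M_2}/\epsilon)^{\operatorname{card}S}$ points. By Lemma 4(b), given $B_j$ we can choose $B_{j+1}$ so large that there are at most $\exp(c_jp/2)$ pairs $(S,\lambda^0)$. Make these choices successively for $j=1,\dots,N$. Then $\inf U\ge v_*-M\epsilon$ w.p. $\to1$, and $\epsilon$ is arbitrary. ■

**Lemma 6** SEPARATION. *Fix $\varrho$ and $\epsilon>0$, and let $H\sim N(0,I_p)$. Let $D_T\subset\mathbb R^p$ be non-random sets with*
$$P\{\operatorname{dist}(s_*H/\sqrt p,\,D_T)\ge\epsilon\}\to1. \tag{A.3}$$
*Call $(a,b)$ bad if $|a-a_*|\ge\epsilon$ or $b\in D_T$. There is $c>0$ such that, w.p. $\to1$, $V(a,b)\le v_*-c$ for all bad $(a,b)$ with $|a|,|b|\le\varrho$.*

PROOF. *1. A perturbation of $\lambda_*$.* Let $\omega=h_1(w'a_*+s_*G-e)\,h_2(e)$. Here $h_1,h_2$ are continuous, nonnegative and not identically zero, with compact supports in $(0,\gamma\Lambda)$ and $(1,2)$. On the support of $\omega$, the variable $G$ is bounded, $\lambda_*$ stays in a compact subset of $(0,\Lambda)$, and
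$$\gamma\lambda_*=w'a_*+s_*G-e. \tag{A.4}$$
The entries of $w$, together with $G$ and $\lambda_*$, are linearly independent in $L^2(\omega\,d\Pi)$.

Take $a^0\in\mathbb R^q$, $s\ge0$ and $b^0\in\mathbb R^p$, each of size at most $\varrho$. Put
$$\Delta^2=|a^0-a_*|^2+(s-s_*)^2+|b^0|^2.$$
Extend $\Pi$ by an independent coordinate $\zeta$ distributed as $z_t'b^0$. Since $E\zeta^4\le M|b^0|^4$, clipping and centring $\zeta$ gives a function $\chi(\zeta)$ with
$$|\chi|\le M|b^0|,\qquad E\chi=0,\qquad E\chi\zeta\ge|b^0|^2/2.$$
By linear independence, there is a linear combination $\eta_1$ of $\omega w$, $\omega G$ and $\omega\lambda_*$ with
$$\langle\eta_1,w\rangle=a^0-a_*,\qquad\langle\eta_1,G\rangle=s-s_*,\qquad\langle\eta_1,\lambda_*\rangle=0.$$
Let $\eta=\eta_1+\omega\chi$. Then $|\eta|\le M\Delta$, $\|\eta\|\le M\Delta$ and $\langle\eta,\lambda_*\rangle=0$. By (A.4),
$$\langle\eta,e-w'a^0-sG-\zeta\rangle=-\langle\eta,\,w'(a^0-a_*)+(s-s_*)G+\zeta\rangle\le-\Delta^2/M.$$

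Define $\Psi(\lambda)=\mu'a^0+\langle\lambda,e-w'a^0-sG-\zeta\rangle+s\|\lambda\|$. By (3.1), $\Psi(\lambda_*)=v_*$. For $\bar\lambda=\lambda_*+\kappa\eta$ we have $\ell\le\|\bar\lambda\|\le\ell+M\kappa^2\Delta^2$. So we can fix a small $\kappa>0$ such that, for all $(a^0,s,b^0)$,
$$\Psi(\bar\lambda)\le v_*-c_1\Delta^2, \tag{A.5}$$
and $\bar\lambda$ stays in a fixed compact subset of $(0,\Lambda)$ on the support of $\omega$.

*2. Decomposition.* We shall choose $L$ large and then $\delta$ small. Let $I=\{t:e_t\le L\}$, and let $\mathcal Y$ be the set of vectors supported on $I$ with entries in $[0,L\wedge\Lambda_T]$. Then $V\le V_L\equiv\inf_{\lambda\in\mathcal Y}\mathcal L$. By (A.1) and the matrix bound, $V_L$ is $M_L$-Lipschitz in $(a,b)$ w.p. $\to1$.

Let $N=\lceil\varrho^2/\delta^2\rceil$, and let $1=B_1<\dots<B_{N+1}$ be constants to be chosen. Take a bad point $(a,b)$ with $|a|,|b|\le\varrho$. For some $j\le N$, the entries with $B_j<\sqrt p\,|b_i|\le B_{j+1}$ have total norm at most $\delta$. Let $b^1$ keep the entries with $\sqrt p\,|b_i|\le B_j$. Let $S=\{i:\sqrt p\,|b_i|>B_{j+1}\}$, so that $\operatorname{card}S\le\varrho^2p/B_{j+1}^2$.

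Approximate $a$, $|b^1|$ and $b_S$ by points $a^0$, $s$ and $b^0\in\mathbb R^S$ of fixed $\delta$-nets. For each tuple $(j,S,a^0,s,b^0)$, let $\mathcal X$ be the non-random set of all $b^1$ that arise with this tuple from bad points. Ignore tuples for which it is empty. Then $V(a,b)\le X+3M_L\delta$, where
$$X=\sup_{b^1\in\mathcal X}V_L(a^0,b^0+b^1).$$

*3. The Gaussian problem.* Fix a tuple and condition on $\zeta_t=z_t'b^0$, $t\in I$. These variables involve only the columns in $S$. Apply Lemma 3 to the other columns. The comparison variable is
$$\phi=\sup_{\mathcal X}\inf_{\mathcal Y}\Big\{\mu'a^0+p^{-1}\sum_t\lambda_t(e_t-w_t'a^0-\zeta_t-|b^1|G_t)+p^{-1}|\lambda|H'b^1\Big\}.$$
We may take $H\sim N(0,I_p)$, because $b^1$ vanishes on $S$. For $t\in I$, choose
$$\lambda_t=\min\{\lambda_*(w_t,e_t,G_t),L,\Lambda_T\}+\kappa\,\eta(w_t,e_t,G_t,\zeta_t).$$
This vector is in $\mathcal Y$ when $L$ and $T$ are large.

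Consider the sums $p^{-1}\sum_{t\in I}$ of $\lambda_tw_t$, $\lambda_te_t$, $\lambda_tG_t$, $\lambda_t\zeta_t$ and $\lambda_t^2$. By Lemma 2, their means over $(G_t,\zeta_t)$ are within $\epsilon_L+o(1)$ of the corresponding $\Pi$-integrals for $\bar\lambda$, where $\epsilon_L\to0$ as $L\to\infty$. This holds uniformly in the tuple. Indeed, the tuple enters only through the bounded coefficients of $\eta_1$ and through $E\chi\zeta$ and $E\chi^2$.

Each sum has $O(p)$ independent sub-Gaussian terms. So all five are within $\delta$ of their means, except with probability $\exp(-c_2p)$, where $c_2$ depends on $(L,\delta)$ but not on the tuple. By Markov's inequality, outside a set of $(\zeta_t)$ of probability $4\exp(-c_2p)$, this event has conditional probability at least $3/4$.

On this event, when also $|H|/\sqrt p$ is within $\delta$ of $1$, (A.5) gives
$$\phi\le v_*-\inf_{\mathcal X}\big\{c_1\Delta^2+\ell\,(|b^1|-H'b^1/\sqrt p)\big\}+M(\delta+\epsilon_L).$$
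Here $M$ does not depend on $L$ or $\delta$. We also have $|b^1|-H'b^1/\sqrt p\ge-M\delta$ and
$$|b^1-s_*H/\sqrt p|^2=(|b^1|-s_*)^2+2s_*(|b^1|-H'b^1/\sqrt p)+O(\delta).$$
The expression in braces is therefore at least
$$c_3\big(|a^0-a_*|^2+|b^0|^2+|b^1-s_*H/\sqrt p|^2\big)-M\delta.$$
On the event in (A.3), these three norms add up to at least $\epsilon-3\delta$, because $b^1$ arose from a bad point. For $\delta\le\epsilon/6$, their squares add up to at least $\epsilon^2/12$.

Put $c=c_3\epsilon^2/48$. Choose $L$, and then $\delta$, so that the error terms $M(\delta+\epsilon_L)+M\delta$ and $3M_L\delta$ are each at most $c$. For large $T$, outside the exceptional set of $(\zeta_t)$, we then have $\phi\le v_*-3c$ with conditional probability at least $1/2$. Lemma 3 yields
$$P(X>v_*-2c)\le\exp(-c_j'p),$$
where $c_j'$ depends on $B_j$ but not on $B_{j+1}$.

*4. Union bound.* Given $B_j$, take $B_{j+1}$ so large that there are at most $\exp(c_j'p/2)$ tuples with first entry $j$, for large $T$. This is possible because $\operatorname{card}S\le\varrho^2p/B_{j+1}^2$ and the net in $\mathbb R^S$ has at most $(1+2\varrho/\delta)^{\operatorname{card}S}$ points. Summing over the tuples completes the proof. ■

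PROOF OF THEOREM 1. Write the argument of (2.1) as $(\theta+\sigma_Ta,\ \beta+\sigma_TA'^{-1}b)$. After subtracting a constant and dividing by $T\sigma_T$, the objective becomes
$$\hat V(a,b)=\bar w'a+\bar z'b-\frac{\Lambda_T}p\sum_t(w_t'a+z_t'b-e_t-R_t/\sigma_T)_+,$$
where $\bar w,\bar z$ are sample means. This function is concave and upper semicontinuous.

We have $\bar w\to\mu$ in probability and $|\bar z|=O_p(\sqrt{p/T})$. Let $r_T=\max_t|R_t|/\sigma_T=o_p(1)$, and let $\iota$ be the first unit vector of $\mathbb R^q$. Uniformly on bounded sets,
$$V(a+r_T\iota,b)-o_p(1)\le\hat V(a,b)\le V(a-r_T\iota,b)+o_p(1).$$

Take $\varrho$ as in Lemma 5 and put $\mathcal B=\{|a|,|b|\le\varrho+1\}$. Then $\max_{\mathcal B}\hat V\ge v_*-o_p(1)$. Let $D_T$ satisfy (A.3) with $\epsilon\le1/2$. Enlarge it to contain all $b$ with $|b|\ge s_*+1$, which preserves (A.3). By Lemma 6, w.p. $\to1$ we have $\hat V\le v_*-c/2$ at every point of $\mathcal B$ with $|a-a_*|\ge2\epsilon$ or $b\in D_T$.

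These points include the boundary of $\mathcal B$. By concavity, w.p. $\to1$ the global maximizers form a nonempty compact subset of $\mathcal B$ that avoids all of these points. This proves the claims on existence and on $\hat\theta$. It also shows that $\hat b=A'(\hat\beta-\beta)/\sigma_T$ satisfies $P(\hat b\in D_T)\to0$ whenever (A.3) holds for some $\epsilon>0$.

Now let $D_T$ be arbitrary nonempty closed sets, and let $\epsilon>0$. The variable $d_T=\operatorname{dist}(s_*H/\sqrt p,D_T)$ is $(s_*/\sqrt p)$-Lipschitz in $H$, so it concentrates at its median. Along indices where the median is at most $\epsilon/2$, we have $P(d_T\le\epsilon)\to1$. Along the other indices, (A.3) holds with $\epsilon/4$, and so $P(\hat b\in D_T)\to0$. In both cases,
$$P(\hat b\in D_T)\le P(d_T\le\epsilon)+o(1).$$
Since the sequence $D_T$ was arbitrary, the Prokhorov distance between the laws of $\hat b$ and $s_*H/\sqrt p$ tends to zero. Strassen's (1965) theorem gives a coupling with $|\hat b-s_*H_T/\sqrt p|\to0$ in probability. This is (3.3). ■

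PROOF OF THEOREM 2. The matrix bound gives $\|A^{-1}\hat\Sigma A'^{-1}-I\|_{op}\to0$ in probability. Theorem 1 applies to each subsample, with the same $k$ and with scale $F^{-1}(p/\lfloor T/i\rfloor)\sim i^{1/\alpha}\sigma_T$. The two subsamples of a given size are independent, so their couplings may be taken independent. Hence $\hat\rho_i/(i^{1/\alpha}s_*\sigma_T)\to1$ in probability, which proves the first two claims. Consequently, uniformly in $c$,
$$t(c)=(1+o_p(1))\sqrt p\,\tilde c'\hat b/s_*=(1+o_p(1))\,\tilde c'(H_T+\mathcal E_T).$$

(a) Let $\tilde c^{(j)}$ correspond to the $j$-th coefficient. The matrix with these columns has operator norm at most $\|A\|_{op}\|A^{-1}\|_{op}\le M$. So $p^{-1}\sum_j(t_j-\tilde c^{(j)\prime}H_T)^2\to0$ in probability. Each $\tilde c^{(j)\prime}H_T$ is standard normal, which gives the second claim of (a). For Lipschitz $f$, the Gaussian Poincaré inequality bounds the variance of $p^{-1}\sum_jf(\tilde c^{(j)\prime}H_T)$ by $M/p$. This gives the first claim.

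(b) Set $\hat b=0$ when the solution set is empty or unbounded, an event of vanishing probability. Let $O$ be an independent, uniformly distributed permutation matrix. In the symmetric case, let it be a uniformly distributed signed permutation matrix. The barycentre is affine equivariant, so $\hat b$ and $O\hat b$ have the same law. The variable $\tilde c'OH_T$ is standard normal.

For signed permutations, $E[(\tilde c'O\mathcal E_T)^2\mid\mathcal E_T]=|\mathcal E_T|^2/p$. For permutations, the same conditional moment is at most $\{(\sum_j\tilde c_j)^2+2\}|\mathcal E_T|^2/p$. In either case $\tilde c'O\mathcal E_T\to0$ in probability. Therefore $\sqrt p\,\tilde c'\hat b/s_*\Rightarrow N(0,1)$. ■

PROOF OF THEOREM 3. Let $f$ be the gamma density, and let $\mathcal I(f)=\int(f')^2/f$. This functional is subadditive, and it does not increase under convolution with a probability density. Let $\varphi_v$ be the $N(0,v)$ density.

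For $v\le1$, put $\chi(u)=\min\{1,(u/\sqrt v-1)_+\}^2$ and split $f=(1-\chi)f+\chi f$. Since $\alpha<2$,
$$\mathcal I(f*\varphi_v)\le\frac{F(2\sqrt v)}v+\mathcal I(\chi f)\le\frac{9F(2\sqrt v)}v+2\int_{\sqrt v}^\infty\frac{(f')^2}f\le Mv^{\alpha/2-1}.$$
For $v>1$, the same bound follows from $\mathcal I(f*\varphi_v)\le1/v$. By de Bruijn's identity, the mutual information between $\sqrt v\,G$ and $\sqrt v\,G+u_t$ equals
$$\tfrac12\int_0^v\mathcal I(f*\varphi_r)\,dr\le Mv^{\alpha/2}.$$

Give $\beta$ the prior $N(0,\rho^2I/p)$ with $\rho=4c\sigma_T$. The $y_t$ are independent given $(\beta,Z)$. So the mutual information between $\beta$ and the data is at most
$$MT\rho^\alpha E(|z_1|^2/p)^{\alpha/2}\le MT\rho^\alpha\le M_1c^\alpha p.$$
Every ball of radius $\rho/4$ has prior mass at most $P(\chi^2_p\le p/16)\le\exp(-p/2)$. By Fano's inequality, the prior-averaged probability of $|\tilde\beta-\beta|\le c\sigma_T$ is at most $2(M_1c^\alpha p+\ln2)/p$. This is below $1/2$ for small $c$ and large $T$. ■

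PROOF OF COROLLARY 1. Choose $n_d\ge d^2$ so large that the law of the normalized estimation error is within Prokhorov distance $1/d$ of the law of $W_d$. Multiplication by $d^{1/2-1/\alpha}$ leaves this discrepancy negligible. Apply Theorems 1 and 2(b) with $T=n_d$, $p=d$, $A=I/\sqrt{12}$ and $\sigma_T=(d/n_d)^{1/\alpha}$. ■
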